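# A midpoint proof of Rockafellar's theorem on dual maximizing sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a convex program with finite asymptotic optimal value, Rockafellar showed that an asymptotically minimizing sequence is obtained by minimizing the penalty Lagrangian, with errors tending to zero, along any bounded maximizing sequence for the dual. In this note the theorem is proved, under its original hypotheses, by applying convexity at a midpoint and expanding a square. No conjugate function, derivative, separation theorem or minimax theorem is used. The equality of the dual and asymptotic optimal values under these hypotheses, which the original proof takes from duality theory, comes out of the same argument.

## 1. Introduction

Let $X$ be a nonempty convex subset of a real linear space, and let $f_0,f_1,\dots,f_m:X\to\mathbf R$ be convex. We are concerned with the problem

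$$
\text{minimize } f_0(x)\text{ over }x\in X,\quad\text{subject to } f_i(x)\le 0,\quad i=1,\dots,m. \tag{P}
$$

Lagrangians with a quadratic penalty term go back to Arrow and Solow [3], Hestenes [5] and Powell [7]. Rockafellar [8] studied the version suited to (P), whose dual problem has no constraints. His main result [8, Theorem 4.1], restated as Theorem 3.1 below, turns a bounded maximizing sequence for this dual, however it was produced, into an asymptotically minimizing sequence for (P), provided the asymptotic optimal value is finite.

The difficulty is to show that a certain vector of constraint residuals tends to zero. In [8] the dual function is first identified, through the formula for the conjugate of a sum, with a quadratic envelope of the ordinary dual function. It is then shown to be differentiable and to satisfy a quadratic lower bound. One lemma shows that its gradient is small, and another that the residual is close to the gradient. Finally, the asymptotic duality theorem is invoked to identify the limit of the objective values. The envelope remains the basis of recent analyses of multiplier methods. Its properties are quoted in [1, Lemma 2.1], and it is obtained from a minimax theorem in [2, Proposition 1.3].

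The work closest to the present argument is that of Devolder, Glineur and Nesterov [4, Section 3.3] and of Nedelcu, Necoara and Tran Dinh [6, Theorem 3.1]. For linear equality constraints, they bound the dual function from below directly from primal convexity, starting from an approximate first-order optimality condition. In [6, Lemma 2.2], that condition is derived from accuracy in function values by assuming a Lipschitz gradient and a compact domain. Neither is available here. Rockafellar [9] also has a nonconvex counterpart of the theorem, but it concerns a different dual, in which the penalty parameter is a variable.

We too bound the dual function from below at a shifted multiplier, but we do so by averaging the given point with an arbitrary second point. The cross term in the quadratic penalty then acts as a change of multiplier for the second point. The resulting inequality, Lemma 3.2, replaces the whole chain of results described above. Testing a near-minimizer against a midpoint is a classical device, familiar from the proof of the projection theorem in Hilbert space. The slack-variable formula (2.2), and its use to recover the objective values once the residuals tend to zero, are from [8]. Our contribution is the short route between these two steps.

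Sections 2 and 3 contain the complete proof and rely on no cited result. Section 4 adds two remarks on its strength.

## 2. The penalty Lagrangian and weak duality

Fix $r>0$. Write $f=(f_1,\dots,f_m)$ and $\theta(t)=\max\{0,t\}$. Vectors in $\mathbf R^m$ are compared componentwise, and $|\cdot|$ is the Euclidean norm. The *penalty Lagrangian* is

$$
L_r(x,y)=f_0(x)+\frac1{4r}\sum_{i=1}^m\big[\theta\big(y_i+2rf_i(x)\big)^2-y_i^2\big],\qquad x\in X,\ y\in\mathbf R^m. \tag{2.1}
$$

Since $y_iu_i+ru_i^2=[(y_i+2ru_i)^2-y_i^2]/4r$, minimization in each coordinate gives

$$
L_r(x,y)=\min_{u\ge f(x)}\big\{f_0(x)+y\cdot u+r|u|^2\big\}. \tag{2.2}
$$

The minimum is attained at $u_i=\max\{f_i(x),-y_i/2r\}$. We call this vector $u$ the *residual* of $(x,y)$.

The dual problem is to maximize over $y\in\mathbf R^m$ the function

$$
g_r(y)=\inf_{z\in X}L_r(z,y)=\inf\big\{f_0(z)+y\cdot w+r|w|^2 : z\in X,\ w\ge f(z)\big\}, \tag{2.3}
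$$

whose values lie in $[-\infty,\infty)$. Put $s=\sup g_r$. A sequence $\{y^k\}$ is *maximizing* if $g_r(y^k)\to s$.

A sequence $\{z^k\}$ in $X$ is *asymptotically feasible* if $\limsup_k f_i(z^k)\le0$ for $i=1,\dots,m$. The *asymptotic optimal value* $v$ is the infimum of $\limsup_k f_0(z^k)$ over these sequences. Those that attain it are *asymptotically minimizing*.

The only duality relation we need is

$$
s\le v. \tag{2.4}
$$

To verify it, let $\{z^k\}$ be asymptotically feasible and put $w_i^k=\theta(f_i(z^k))$. Then $w^k\ge f(z^k)$ and $w^k\to0$, so (2.3) gives $g_r(y)\le\limsup_k f_0(z^k)$ for every $y$.

## 3. Passage from dual to primal sequences

**Theorem 3.1** (Rockafellar). *Assume that $v$ is finite. Let $\{y^k\}$ be a bounded maximizing sequence, and let the points $x^k\in X$ satisfy*

$$
L_r(x^k,y^k)\le g_r(y^k)+\alpha_k, \tag{3.1}
$$

*where the real numbers $\alpha_k$ tend to $0$. Then $\{x^k\}$ is asymptotically minimizing for* (P). *Moreover, $\lim_k f_0(x^k)=s=v$.*

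Convexity enters only through the next inequality.

**Lemma 3.2.** *If $x\in X$, $y\in\mathbf R^m$, and $u$ is the residual of $(x,y)$, then*

$$
2g_r(y)+\tfrac r2|u|^2\le L_r(x,y)+g_r(y+ru). \tag{3.2}
$$

*Proof.* Let $z\in X$ and $w\ge f(z)$. By the convexity of $X$ and of $f_1,\dots,f_m$, the pair $\big(\tfrac12(x+z),\tfrac12(u+w)\big)$ is admissible in (2.3). Using the convexity of $f_0$ and expanding the square, we obtain

$$
\begin{aligned}
2g_r(y)&\le f_0(x)+f_0(z)+y\cdot(u+w)+\tfrac r2|u+w|^2\\
&=L_r(x,y)-\tfrac r2|u|^2+\big[f_0(z)+(y+ru)\cdot w+\tfrac r2|w|^2\big].
\end{aligned}
$$

Since $\tfrac r2|w|^2\le r|w|^2$, the infimum of the bracket over all such $(z,w)$ is at most $g_r(y+ru)$. ∎

*Proof of Theorem 3.1.* The number $s$ is finite, because $s>-\infty$ by (3.1) and $s\le v$ by (2.4). By (3.1), $L_r(x^k,y^k)$ tends to $s$ along with $g_r(y^k)$. If $u^k$ is the residual of $(x^k,y^k)$, the lemma gives

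$$
\tfrac r2|u^k|^2\le L_r(x^k,y^k)+s-2g_r(y^k)\to0. \tag{3.3}
$$

As $f(x^k)\le u^k$, the sequence $\{x^k\}$ is asymptotically feasible. As $\{y^k\}$ is bounded,

$$
f_0(x^k)=L_r(x^k,y^k)-y^k\cdot u^k-r|u^k|^2\to s. \tag{3.4}
$$

Hence $v\le s$ by the definition of $v$. Together with (2.4), this shows that $f_0(x^k)\to s=v$. ∎

## 4. Error estimates and unbounded multipliers

**Remark 4.1.** The method also recovers the quantitative bound on the residual in the original proof. Suppose $g_r(y)$ and $s$ are finite, let $u$ be the residual of $(x,y)$, and put

$$
\alpha=L_r(x,y)-g_r(y),\qquad \varepsilon=s-g_r(y).
$$

Lemmas 4.2 and 4.3 of [8] combine to give

$$
\sqrt r\,|u|\le\sqrt\alpha+\sqrt\varepsilon. \tag{4.1}
$$

To obtain this directly, use weights $1-\lambda$ and $\lambda$, with $0<\lambda<1$, in the proof of Lemma 3.2. For $z\in X$ and $w\ge f(z)$, this yields

$$
g_r(y)\le(1-\lambda)\big[L_r(x,y)-\lambda r|u|^2\big]+\lambda\big[f_0(z)+\big(y+2(1-\lambda)ru\big)\cdot w+\lambda r|w|^2\big].
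$$

The infimum of the last bracket over $(z,w)$ is at most $s$. Therefore

$$
r|u|^2\le\frac\alpha\lambda+\frac\varepsilon{1-\lambda}.
$$

The infimum of the right side over $\lambda$ is $(\sqrt\alpha+\sqrt\varepsilon)^2$, which proves (4.1).

**Remark 4.2.** The boundedness of $\{y^k\}$ was used only in (3.4), so asymptotic feasibility holds without it. It cannot, however, be dropped from Theorem 3.1. Take

$$
X=\{x\in\mathbf R^2:x_2>0\},\qquad f_0(x)=x_1^2/x_2,\qquad f_1(x)=-x_1,\qquad f_2(x)=x_2 .
$$

These functions are convex on $X$. We have $v=0$, since $f_0\ge0$ and $f_0$ vanishes on the asymptotically feasible sequence $(0,1/k)$. Let $y^k=(2k,k^2)$. For $z\in X$ and $w\ge f(z)$,

$$
f_0(z)+y^k\cdot w\ge (z_1-kz_2)^2/z_2\ge0 .
$$

Thus $g_r(y^k)=0=s$ by (2.3) and (2.4), and $\{y^k\}$ is maximizing. For $x^k=(k^{-1},k^{-2})$, the choice $u=f(x^k)$ in (2.2) shows that (3.1) holds with $\alpha_k=r(k^{-2}+k^{-4})$. Yet $f_0(x^k)=1$ for every $k$.

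## References

[1] H. Ahmadi, N.S. Aybat and U.V. Shanbhag, "On the analysis of inexact augmented Lagrangian schemes for misspecified conic convex programs", arXiv:1608.01879 (2016).

[2] R. Andrews, J. Carpentier and A. Taylor, "Augmented Lagrangian methods for infeasible convex optimization problems and diverging proximal-point algorithms", arXiv:2506.22428 (2025).

[3] K.J. Arrow and R.M. Solow, "Gradient methods for constrained maxima, with weakened assumptions", in: K.J. Arrow, L. Hurwicz and H. Uzawa, eds., *Studies in linear and non-linear programming* (Stanford University Press, 1958).

[4] O. Devolder, F. Glineur and Yu. Nesterov, "First-order methods of smooth convex optimization with inexact oracle", *Mathematical Programming* 146 (2014) 37–75.

[5] M.R. Hestenes, "Multiplier and gradient methods", *Journal of Optimization Theory and Applications* 4 (1969) 303–320.

[6] V. Nedelcu, I. Necoara and Q. Tran Dinh, "Computational complexity of inexact gradient augmented Lagrangian methods: application to constrained MPC", arXiv:1302.4355 (2013).

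[7] M.J.D. Powell, "A method for nonlinear constraints in minimization problems", in: R. Fletcher, ed., *Optimization* (Academic Press, 1969) 283–298.

[8] R.T. Rockafellar, "A dual approach to solving nonlinear programming problems by unconstrained optimization", *Mathematical Programming* 5 (1973) 354–373.

[9] R.T. Rockafellar, "Augmented Lagrange multiplier functions and duality in nonconvex programming", *SIAM Journal on Control* 12 (1974) 268–285.
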